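# Discrimination-free Pricing with Features Learned from Claims Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair insurance pricing needs sensitive attributes that insurers often may not hold. A recent protocol therefore splits the work. The insurer learns features from rating factors and claims, and a trusted third party, which holds privatized sensitive attributes, computes a discrimination-free price from those features. We ask what the features must be trained to predict for this price to be right.

The expected claim is not enough: the protocol may then remove no proxy discrimination, and with three groups it may add some. For additive and multiplicative tariffs, we determine the worst-case error when the features retain $m$ conditional moments. If the group effect has range $R$ and rating factors move each group probability by at most a factor $e^\lambda$, the error is $(1+o(1))\lambda R/(\pi m)$. If each of $k$ groups has a constant effect, the error stays of order $1/m$ up to $m=2k-2$ and vanishes at $m=2k-1$. At that threshold we give an estimator whose privacy cost is additive and independent of the number of rating factors.

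## 1 Introduction

Deleting a sensitive attribute does not make a prediction fair, because other variables can stand in for it. In insurance, Lindholm et al. (2022) address this with the discrimination-free price. One computes the expected claim given the rating factors $X$ and the sensitive attribute $D$, and then averages over $D$ with weights that do not depend on $X$.

This computation needs $D$. Zhang et al. (2025) propose a protocol that spares the insurer from holding it. The insurer sends features $T(X)$ and claims $Y$ to a trusted third party (TTP). The TTP holds a randomized version of $D$, corrects for the randomization, fits one model per group and returns their average. The transformation $T$ is unrestricted and hidden from the TTP. In their main example, it is the last hidden layer of a network trained to predict $Y$.

The protocol thus adjusts for $D$ given $T(X)$, while the target adjusts for $D$ given $X$. Suppose two profiles have the same expected claim, one because it is risky and the other because it is common in a costly group. The network has no reason to separate them, and the TTP cannot separate them afterwards. This leads to our question: *what must an insurer who never sees $D$ train its features to predict, and how much error remains if it predicts less?*

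We measure the content of $T$ by the number of conditional moments that it retains. Our contributions are as follows.

1. With the mean alone and additive effects, the protocol never does worse in mean square than ignoring $D$ when there are two groups. With three, it can do worse by an unbounded factor (Proposition 4.2).
2. The worst-case error with $m$ moments is asymptotically $\lambda R/(\pi m)$ (Theorem 4.5, our main result). With constant group effects, it drops from order $1/m$ to zero exactly at $m=2k-1$ (Theorem 4.4).
3. We give a finite-sample guarantee relative to the true discrimination-free price, in which privatization affects only a nearly parametric term (Theorem 4.8).

## 2 Background and Related Work

### 2.1 Fairness in Insurance Pricing

The target price is due to Lindholm et al. (2022). The protocol and its corrected risk are due to Zhang et al. (2025), who build on Mozannar et al. (2020). Their guarantees compare the fit with the best model in a class of functions of $T(X)$, so they do not control the error caused by $T$. Hansen et al. (2026) study how merging tariff classes affects risk adequacy and group composition when the joint law with $D$ is available.

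### 2.2 Representations for Covariate Adjustment

In causal inference, balancing scores (Rosenbaum & Rubin, 1983), prognostic scores (Hansen, 2008) and deconfounding scores (Clivio et al., 2026) are reductions of $X$ that remain valid for adjustment. All are defined through the joint law with the treatment, which plays the role of $D$.

The closest work is Melnychuk et al. (2024). They formalize the bias induced by a given representation and bound it in a sensitivity model whose parameter is estimated from covariates and treatments together. Here no party holds both $X$ and $D$. To our knowledge, ours are the first sharp bounds in terms of what a representation predicts about the pooled outcome. A contrast between two and three categories also occurs for misclassified confounders (Brenner, 1993; Ogburn & VanderWeele, 2012).

### 2.3 Moments and Polynomial Approximation

It is classical that $2k-1$ moments determine a law with $k$ atoms (Lindsay, 1989), and Wu & Yang (2020) quantify this by polynomial interpolation. Our exactness and stability statements use these ideas. Chen et al. (2008) use third moments to identify a regression with a misclassified binary regressor.

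Our main work concerns the case where the moments do not determine the law. We use the decomposition of two laws with bounded likelihood ratio into randomized response (Kairouz et al., 2015), Stieltjes' relations for Hermite zeros (Szegő, 1975), and the Ullman distribution from the Mhaskar–Rakhmanov–Saff theory of exponential weights (Saff & Totik, 1997). The extremal problem we solve resembles differential privacy against a restricted class of tests (Chaudhuri et al., 2019).

## 3 Preliminaries & Problem Formulation

A *portfolio* is a law of $(X,Y,D)$ with $\mathbb E|Y|<\infty$, $D\in\{1,\dots,k\}$ and $k\ge2$. All spaces are standard Borel. We assume $q_d(x):=\mathbb P(D=d\mid X=x)>0$. The probability vector $p^*$ is either fixed in advance or equal to the marginal law of $D$. Throughout, $\pi=3.14159\ldots$

**Definition 3.1.** Prices: the best-estimate price is $\mu(x,d)=\mathbb E[Y\mid X=x,D=d]$ and the unawareness price is $\mu(x)=\mathbb E[Y\mid X=x]$. The discrimination-free price and the returned price are
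$$h^*(x)=\sum_d p^*_d\,\mu(x,d),\qquad h_T(x)=\sum_d p^*_d\,\mathbb E[Y\mid T(X)=T(x),D=d].$$

With unlimited data, an unrestricted model class and a known noise rate, the TTP returns $h_T$ whether or not $D$ is privatized.

**Assumption A** (Tariff). With $Z=Y$ (additive tariff) or $Z=\log Y$ (multiplicative tariff),
$$Z=a(X)+V+\xi .$$
The group effect $V$ lies in an interval of length $R$ and is independent of $X$ given $D$. The noise $\xi$ is independent of $(X,D,V)$ and has finite moments.

The function $a$ and the laws of $V$ and $\xi$ are unknown. We call the general case *random effects*; it lets groups differ in spread and shape. The case $V=\beta_D$ is *fixed effects*. It includes gamma and lognormal severity models with a log link, a main effect for $D$ and a common dispersion.

**Assumption B** (Proxy strength). For some $\lambda>0$, we have $q_d(x)\le e^\lambda q_d(x')$ for all $d,x,x'$.

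**Definition 3.2.** Retained moments: $T$ *retains $m$ moments* if $M_m(x)=(\mathbb E[Z^j\mid X=x])_{j=1}^m$ is a function of $T(x)$.

The insurer can aim for this without $D$, by training a network with $m$ outputs. Conversely, a loss that is a polynomial of degree $m$ in $Z$ gives no reward for retaining more.

**Definition 3.3.** Worst-case error: let $\operatorname{err}(T)$ be $\|h_T-h^*\|_\infty$ for an additive tariff and $\|\log h_T-\log h^*\|_\infty$ for a multiplicative one. Let $\mathcal E^{\rm ran}_{m,k}(\lambda)$ be the supremum of $\operatorname{err}(T)/R$ over all $k$-group portfolios satisfying Assumptions A and B and all $T$ retaining $m$ moments. Define $\mathcal E^{\rm fix}_{m,k}(\lambda)$ likewise for fixed effects.

## 4 Discrimination-free Pricing from Learned Features

All proofs are in Appendix A.

### 4.1 Pricing under Features Trained on the Mean

Without some assumption on how $D$ affects claims, no loss of information is safe.

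**Proposition 4.1.** *Fix a law of $(X,Y)$ under which $Y$ given $X$ is almost surely nondegenerate. Suppose some event $\{X\in G\}$ is not determined by $T(X)$ up to null sets. Then a binary $D$ can be adjoined so that $h_T\ne h^*$ with positive probability.*

For additive effects, we can compare the protocol with simply ignoring $D$.

**Proposition 4.2.** *Suppose $\mu(x,d)=a(x)+\beta_d$ and $\mu(x)$ is a function of $T(x)$.*

1. *If $k=2$, then $\|h_T-h^*\|_2\le\|\mu-h^*\|_2$.*
2. *If $k=3$, there is a sequence of portfolios, with $\beta=(-1,0,1)$, $T=\mu$ and $p^*$ the marginal law, along which $\|\mu-h^*\|_2\to0$ but $\liminf\|h_T-h^*\|_2>0$.*

**Remark:** Equality can hold in part 1 with both sides positive (Example 1). With the mean alone, the protocol need not help at all.

### 4.2 Pricing under Features Trained on $m$ Moments

Call $s\ge0$ a *hidden shift* for probability laws $\nu,\nu'$ if
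$$e^{-\lambda}\nu\le\nu'\le e^\lambda\nu\quad\text{and}\quad\int P(v+s)\,d\nu(v)=\int P\,d\nu'\ \text{ for all polynomials of degree}\le m. \tag{1}$$
Let $\sigma_{m,K}(\lambda)$ be the supremum of hidden shifts over laws on $[0,1]$ with at most $K$ support points, where $K=\infty$ means no restriction.

**Lemma 4.3.** *For either tariff and every $k\ge2$,*
$$\mathcal E^{\rm fix}_{m,k}=\sigma_{m,k},\qquad \mathcal E^{\rm ran}_{m,k}=\sigma_{m,\infty}.$$
*For each $s$ below the respective value, there are a portfolio and a $T$ retaining $m$ moments for which every price based on $T$ has root mean squared error at least $sR/2$, on the scale of Definition 3.3.*

Thus no change on the TTP's side can improve the worst case by more than a factor of two.

**Theorem 4.4.** *Let $m_o$ be the largest odd integer not exceeding $m\ge1$.*

1. *If $m\ge2k-1$, then $\mathcal E^{\rm fix}_{m,k}(\lambda)=0$.*
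2. *If $m\le2k-2$, then*
$$\frac{\min(\lambda,2)}{5(m+1)}\le\mathcal E^{\rm fix}_{m,k}(\lambda)\le\tanh\frac{\lambda}{2m_o}.$$

*The bounds in part 2 hold for $\mathcal E^{\rm ran}_{m,k}(\lambda)$ for every $m$. For $m=1,2$, both errors equal $\tanh(\lambda/2)$.*

**Remark:** For $\lambda\le2$, the bounds differ by a factor of at most $7.5$. For a binary attribute with fixed effects, the second moment leaves the worst case unchanged, and the third removes all error. The proof also shows that $2k-2$ moments can fail for *every* vector of distinct effects and every $\lambda>0$.

**Theorem 4.5.** *For every $\lambda>0$ and $k\ge2$,*
$$\lim_{m\to\infty}m\,\mathcal E^{\rm ran}_{m,k}(\lambda)=\frac{\lambda}{\pi}.$$
*The same limit holds for $m\,\mathcal E^{\rm fix}_{m,k_m}(\lambda)$ whenever $k_m\ge m+2$.*

When the whole residual $Z-a(X)$ is bounded, it can be absorbed into $V$. One output and a convex loss then come within a factor $\pi/2$ of this limit.

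**Corollary 4.6.** *Under Assumptions A and B with $\xi=0$, let $m$ be odd and $T(x)=\arg\min_t\mathbb E[(Z-t)^{m+1}\mid X=x]$. Then $\operatorname{err}(T)\le R\tanh(\lambda/(2m))$.*

Exactness at $2k-1$ extends to claim counts and to interactions between $X$ and $D$.

**Proposition 4.7.** *In place of Assumptions A and B, suppose that $\mu(x,1)<\dots<\mu(x,k)$ for all $x$. Suppose also that $\mathbb E[Y^j\mid X,D]=u_j(\mu(X,D))$ for $j\le2k-1$, where $u_j$ is a polynomial of degree exactly $j$. If $T$ retains $2k-1$ moments of $Y$, then $h_T=h^*$.*

The moment condition holds for Poisson claims, and for negative binomial or gamma claims with a common dispersion.

### 4.3 Pricing under Estimated Moments and Privatized Attributes

The TTP now sees $n$ independent records $(T(X_i),Y_i,S_i)$. Given $(X,Y,D)$, the report $S$ equals $D$ with probability $\rho=e^\epsilon/(e^\epsilon+k-1)$ and each other value with probability $\bar\rho=1/(e^\epsilon+k-1)$. We take $\epsilon$ and $p^*$ as given, and put $C_1=(1-\bar\rho)/(\rho-\bar\rho)$.

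**Assumption C** (Bounded fixed effects). Assumption A holds with $Y=a(X)+\beta_D+\xi$, $\mathbb E\xi=0$ and $|a|,|\beta_d|,|\xi|\le1$. Moreover, $q_d(x)\ge\eta>0$ and $|\beta_d-\beta_{d'}|\ge\gamma>0$ for $d\ne d'$.

**Step 1: Learning the features.** Let $m=2k-1$. On separate data, the insurer regresses $(Y,\dots,Y^m)$ on $X$ by any method and calls the fit $T$. Write $\Delta^2=\mathbb E_X\|T(X)-M_m(X)\|^2$.

**Step 2: Forming the class.** For $\theta=(b_1,\dots,b_k,\zeta_1,\dots,\zeta_m)\in[-1,1]^{k+m}$ and $\zeta_0=1$, define
$$\Psi_\theta(a,q)=\Big(\sum_d q_d\sum_{i=0}^j\binom ji(a+b_d)^i\zeta_{j-i}\Big)_{j=1}^m .$$
Minimize $\|t-\Psi_\theta(a,q)\|$ over a finite $1/n$-net of $[-1,1]$ times the probability simplex, breaking ties in a fixed order. Call the resulting first coordinate $a_\theta(t)$. Let $\mathcal F$ consist of the functions $t\mapsto a_\theta(t)+b_d$, with $d\le k$ and $\theta$ on the grid of mesh $1/n$.

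**Step 3: Fitting.** The TTP minimizes the corrected risk of Zhang et al. (2025):
$$\hat f_d\in\arg\min_{f\in\mathcal F}\sum_{i=1}^n\frac{\mathbf 1\{S_i=d\}-\bar\rho}{\rho-\bar\rho}\big(Y_i-f(T(X_i))\big)^2,\qquad \hat h=\sum_d p_d^*\,\hat f_d\circ T .$$

**Theorem 4.8.** *Under Assumption C, there is a constant $C=C(k,\eta,\gamma)$ such that, for $n\ge2$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\|\hat h-h^*\|_2^2\le C\Big(\Delta^2+\frac{C_1^2\log(n/\delta)}{n}\Big).$$

**Remark:** In the bound of Zhang et al., the privacy factor $C_1$, of order $1/\epsilon$ for small $\epsilon$, multiplies the complexity term of the fitted class. Here the complexity of $a$ and $q$ enters only through the non-private error $\Delta$. For example, let $a$ and $q$ be $\alpha$-Hölder on $[0,1]^p$, with a design density bounded above and below. Then $n$ training records give $\Delta^2=O_P(n^{-2\alpha/(2\alpha+p)})$ (Stone, 1982). The privacy term is of smaller order once $\epsilon^2\gg n^{-p/(2\alpha+p)}\log n$.

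## 5 Examples & Results

Both examples are exact calculations. Each has an additive tariff, centered noise and two equally likely profiles, and $p^*$ is the marginal law.

| Example | $\beta$ | $q(x)$ | $a(x)$ | $\mu(x)$ | $h^*(x)$ |
|---|---|---|---|---|---|
| 1 | $(0,100)$ | $(0.2,\,0.8)$ | 420 | 500 | 470 |
| | | $(0.8,\,0.2)$ | 480 | 500 | 530 |
| 2 | $(0,100,200)$ | $(1,10,5)/16$ | 375 | 500 | 475 |
| | | $(5,10,1)/16$ | 425 | 500 | 525 |

In Example 1, the profiles have equal means and variances, so a constant $T$ fits both perfectly. The protocol then returns 500, the unawareness price. The third central moments differ by $192{,}000$, so a third output recovers 470 and 530.

In Example 2, the first four moments agree, because a fifth finite difference annihilates quartics. The protocol again returns 500, and a fifth output is needed.

## 6 Discussion & Conclusion

The insurer's training objective limits how much proxy discrimination a third party can be guaranteed to remove. With fixed effects, $2k-1$ conditional moments are necessary and sufficient for exactness. With random effects, no finite number suffices, and the worst-case error is asymptotically $\lambda R/(\pi m)$.

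These are worst-case statements, and a particular network may retain more than its loss requires. The guarantees rely on a model for claims, as Proposition 4.1 shows they must. The estimator of Section 4.3 uses a nonlinear class and is practical only for small $k$. We have not determined the sharp constant for fixed effects when $m/2+1\le k\le m+1$.

## A Deferred Proofs

### A.1 Proposition 4.1 Proof

Choose $q(x)\in\{1/3,2/3\}$ with $q(x)\ne p_2^*$. A constant works if $p^*$ is fixed, and $q=(1+\mathbf 1_G)/3$ works if $p^*$ is the marginal law. Put
$$H=\mathbf 1\{Y>\mu(X)\}-\mathbb P(Y>\mu(X)\mid X),\qquad c(X)=\mathbb E[HY\mid X]=\mathbb E[(Y-\mu(X))_+\mid X]>0.$$
For $g=0$ or $g=\mathbf 1_G$, set $\mathbb P(D=2\mid X,Y)=q(X)+g(X)H/4$. In both cases $q_2=q$, and
$$h^*=\mu+g\,\frac{(p_2^*-q)\,c}{4q(1-q)} .$$
The two prices differ exactly on $G$, so they cannot both be functions of $T(X)$. ∎

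### A.2 Proposition 4.2 Proof

Let $b(x)=\sum_d\beta_dq_d(x)$. Since $a+b=\mu$ is a function of $T$,
$$h_T-h^*=b-\sum_dp_d^*\,\mathbb E[b\mid T,D=d]. \tag{2}$$

**Step 1: Two groups.** Write $q=q_2$, $\bar q=\mathbb E[q\mid T]$ and $v=\operatorname{Var}(q\mid T)$. Bayes' rule gives $\mathbb E[q\mid T,D=2]=\bar q+v/\bar q$ and $\mathbb E[q\mid T,D=1]=\bar q-v/(1-\bar q)$. With $\kappa=v/(\bar q(1-\bar q))\in[0,1]$, we obtain
$$h_T-h^*=(\beta_2-\beta_1)\big[(q-\bar q)+\kappa(\bar q-p_2^*)\big].$$
The same expression with $\kappa=1$ equals $\mu-h^*$. The two summands are orthogonal in $L^2$, which proves part 1.

**Step 2: Three groups.** Give profiles $x_0,x_1,x_2$ the probabilities $1/2,(1-t)/2,t/2$ and the group laws
$$(\tfrac13,\tfrac13,\tfrac13),\qquad(t^2,1-2t^2,t^2),\qquad(t^2,t^2,1-2t^2).$$
Then $b=(0,0,1-3t^2)$. Choose $a$ so that $\mu=(1,0,0)$, and let $t\to0$. We have $\|\mu-h^*\|_2^2=\operatorname{Var}(b)\le t/2$.

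Given $T=0$ and $D=d$, the probability of $x_2$ tends to $1$ for $d=3$ and to $0$ otherwise. Since $p_3^*\to1/6$, (2) gives $(h_T-h^*)(x_1)\to-1/6$, while $\mathbb P(X=x_1)\to1/2$. ∎

### A.3 Lemma 4.3 Proof

**Step 1: Averaging over a cell.** For some constants $c_d$, either $\mu(x,d)=a(x)+c_d$ or $\mu(x,d)=e^{a(x)}c_d$. Hence
$$h_T=\sum_dw_d\,\mathbb E[h^*(X)\mid T,D=d],$$
where the probability vector $w$ is $p^*$ in the first case and proportional to $(p_d^*c_d)_d$ in the second. So $\operatorname{err}(T)$ is at most the supremum of $|a(x)-a(x')|$ over pairs with $T(x)=T(x')$.

**Step 2: Upper bound.** Let $\nu_x$ be the law of $V$ given $X=x$. It is a mixture of fixed laws with weights $q_d(x)$, so $\nu_{x'}\le e^\lambda\nu_x$ for all $x,x'$. Also,
$$\mathbb E[Z^j\mid X=x]=\sum_{i=0}^j\binom ji\,\mathbb E[\xi^{j-i}]\int(a(x)+v)^i\,d\nu_x(v). \tag{3}$$
This system is triangular with unit diagonal. If $T(x)=T(x')$ and $a(x)\ge a(x')$, then $a(x)-a(x')$ is therefore a hidden shift for $\nu_x,\nu_{x'}$. Rescaling to $[0,1]$ gives both upper bounds.

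**Step 3: Lower bound.** Take $(\nu,\nu',s)$ satisfying (1), and scale it by $R$. Use two profiles with $a(x)=sR$, $a(x')=0$, $\nu_x=\nu$, $\nu_{x'}=\nu'$ and $\xi=0$. For fixed effects, make each atom a group. For random effects, use two groups with laws
$$\nu_1=\frac{e^\lambda\nu-\nu'}{e^\lambda-1},\quad\nu_2=\frac{e^\lambda\nu'-\nu}{e^\lambda-1},\qquad\text{so that}\quad\nu=\frac{e^\lambda\nu_1+\nu_2}{e^\lambda+1},\quad\nu'=\frac{\nu_1+e^\lambda\nu_2}{e^\lambda+1}. \tag{4}$$
If needed, split a group in fixed proportions to obtain exactly $k$ groups. Assumption B holds, and a constant $T$ retains $m$ moments.

As $\mathbb P(X=x')\to0$, Step 1 shows that the error at $x'$ tends to $sR$. If instead the profiles are equally likely, every constant price has root mean squared error at least $sR/2$. ∎

### A.4 Theorem 4.4 and Corollary 4.6 Proof

**Step 1: Exactness.** Suppose (1) holds with at most $k$ atoms and $m\ge2k-1$. The translate of $\nu$ by $s$, minus $\nu'$, has at most $2k$ atoms and annihilates all polynomials of degree at most $2k-1$. By Lagrange interpolation it is zero. Since $\nu$ and $\nu'$ have the same largest atom, $s=0$.

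**Step 2: Upper bound.** As $\sigma_{m,\infty}$ is nonincreasing in $m$, we may take $m$ odd. Let $\nu,\nu'$ be laws on $[0,1]$ with $e^{-\lambda}\nu\le\nu'\le e^\lambda\nu$. Let $\tau$ be the unique root of $\int(v-\tau)^md\nu=0$, and define $\tau'$ from $\nu'$ likewise. We claim that
$$|\tau'-\tau|\le\tanh\frac{\lambda}{2m}. \tag{5}$$
For point masses this is trivial, so assume $0<\tau<\tau'<1$. On $[0,1]$,
$$(v-\tau')_+\le\frac{1-\tau'}{1-\tau}(v-\tau)_+,\qquad(\tau'-v)_+\ge\frac{\tau'}{\tau}(\tau-v)_+ .$$
Let $J=\int(v-\tau)_+^md\nu=\int(\tau-v)_+^md\nu>0$. Then
$$e^{-\lambda}\Big(\frac{\tau'}\tau\Big)^mJ\le\int(\tau'-v)_+^md\nu'=\int(v-\tau')_+^md\nu'\le e^\lambda\Big(\frac{1-\tau'}{1-\tau}\Big)^mJ .$$
So the logits of $\tau$ and $\tau'$ differ by at most $2\lambda/m$. Two numbers whose logits differ by $g$ are at most $\tanh(g/4)$ apart, which proves (5).

Under (1) we have $\tau'=\tau+s$, and the upper bound follows. In Corollary 4.6, $T(x)-a(x)$ is the root $\tau$ for $\nu_x$. Thus (5), rescaled by $R$, and Step 1 of A.3 prove the corollary.

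The Bernoulli laws with means $1/(1+e^\lambda)$ and $e^\lambda/(1+e^\lambda)$ have equal variances. They attain $s=\tanh(\lambda/2)$ for $m=1,2$.

**Step 3: A family of hidden shifts.** Let $z_1,\dots,z_l$ be distinct reals, let $Q(z)=\prod_d(z-z_d)$, and let $s>0$ be smaller than every gap. Put $t_{dj}=s/(z_d-z_j)$. Then
$$Q(z_d\pm s)=\pm sQ'(z_d)\prod_{j\ne d}(1\pm t_{dj}).$$
If $\deg P\le2l-2$, the divided difference of $P$ at the $2l$ zeros of $Q(z)Q(z-s)$ vanishes. This reads
$$\sum_d\frac{P(z_d+s)}{Q'(z_d)^2\prod_{j\ne d}(1+t_{dj})}=\sum_d\frac{P(z_d)}{Q'(z_d)^2\prod_{j\ne d}(1-t_{dj})}.$$
All weights are positive, and $P=1$ shows that the total masses agree. After normalization, we get laws $\nu,\nu'$ on $\{z_d\}$ that satisfy the moment condition in (1) up to degree $2l-2$, with
$$\log(\nu'_d/\nu_d)=2\sum_{j\ne d}\operatorname{artanh}t_{dj}. \tag{6}$$
This tends to $0$ with $s$, which justifies the remark after Theorem 4.4.

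**Step 4: Lower bound.** Take $l=\lceil m/2\rceil+1$ and $L=2l-2\in\{m,m+1\}$. Note that $l\le k$ when $m\le2k-2$. Let $Q$ be the monic Hermite polynomial of degree $l$, which has simple real zeros and satisfies $Q''=2zQ'-2lQ$. Evaluating this equation and its derivative at $z_d$ gives
$$\sum_{j\ne d}\frac1{z_d-z_j}=z_d,\qquad\sum_{j\ne d}\frac1{(z_d-z_j)^2}=\frac{L-z_d^2}3 .$$
In particular, $|z_d|\le\sqrt L$. Put $c=\frac25\min(\lambda,2)<1$ and $s=c/\sqrt L$. Then $|\sum_jt_{dj}|\le c$ and $\sum_jt_{dj}^2\le c^2/3$, so $s$ is smaller than every gap.

For $t^2\le1/3$ we have $|\operatorname{artanh}t-t|\le|t|^3/2$. Hence (6) is at most $2c+(c^2/3)^{3/2}\le2.2c\le\lambda$ in absolute value. The support lies in an interval of length $2\sqrt L$, so
$$\sigma_{m,l}\ge\frac{c}{2L}\ge\frac{\min(\lambda,2)}{5(m+1)}.$$
Lemma 4.3 transfers these bounds to the pricing errors. ∎

### A.5 Theorem 4.5 Proof

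By Lemma 4.3, it suffices to show that $\limsup m\sigma_{m,\infty}\le\lambda/\pi$ and $\liminf m\sigma_{m,m+2}\ge\lambda/\pi$.

**Step 1: A test polynomial.** We construct polynomials $P_m$ of degree at most $m$, positive on $\mathbb R$, such that
$$\delta_m:=\sup_{z\in[-1,1]}\Big|\frac1m\log P_m(z)-\frac\pi2|z|\Big|\to0. \tag{7}$$
Let $U$ and $\Theta$ be independent and uniform on $[0,1]$ and $[0,\pi]$. The variable $U\cos\Theta$ has the Ullman law. For complex $z$, the potential of the arcsine law is
$$\mathbb E\log|z-u\cos\Theta|=\log\Big(\tfrac12\max_\pm\big|z\pm\sqrt{z^2-u^2}\big|\Big).$$
This is continuous in $z$ and lies between $\log(u/2)$ and $\log(|z|+1)$. By dominated convergence, $\Phi(z)=\mathbb E\log|z-U\cos\Theta|$ is continuous on $\mathbb C$. For $z\in[-1,1]$,
$$\Phi(z)-\Phi(0)=\int_0^{|z|}\operatorname{arcosh}(|z|/u)\,du=\frac\pi2|z|.$$

Let $N=\lfloor m/2\rfloor$ and $y=m^{-1/2}$, and let $t_j$ be the $j/N$ quantile of $U\cos\Theta$. Set
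$$P_m(z)=e^{-2N\Phi(0)}\prod_{j=1}^N\big((z-t_j)^2+y^2\big).$$
The uniform law on the $t_j$ is within Wasserstein distance $2/N$ of the Ullman law, and $t\mapsto\log|z+iy-t|$ is $1/y$-Lipschitz. Hence, uniformly on $[-1,1]$,
$$\frac1{2N}\log P_m(z)=\Phi(z+iy)-\Phi(0)+O(m^{-1/2}).$$
Uniform continuity of $\Phi$ on compact sets gives (7).

**Step 2: Upper bound.** Fix $\omega\in(0,1/4)$ and put $b=1-2\omega$. Let $s>0$ be a hidden shift for laws $\nu,\nu'$ on $[-b,b]$. By Theorem 4.4, $s\le\omega$ for large $m$. Thus $t=s\lceil\omega/s\rceil$ lies in $[\omega,2\omega]$.

Put $F(u)=\int P_m(v+u)\,d\nu(v)$. By (1), $F(u+s)=\int P_m(v+u)\,d\nu'(v)$. Since $P_m>0$ on all of $\mathbb R$, it follows that $e^{-\lambda}\le F(u+s)/F(u)\le e^\lambda$ for every real $u$. Iterating,
$$F(t)+F(-t)\le2e^{\lambda t/s}F(0).$$
For $|v|\le b$, one of $v\pm t$ has modulus $|v|+t\le1$. So (7) gives
$$F(t)+F(-t)\ge e^{m(\pi t/2-2\delta_m)}F(0).$$
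Comparing the two bounds,
$$\frac\lambda{ms}\ge\frac\pi2-\frac{2\delta_m+(\log2)/m}{\omega}.$$
The interval has length $2b$, so $\limsup m\sigma_{m,\infty}\le\lambda/(\pi b)$. Now let $\omega\to0$.

**Step 3: A shift hidden on finitely many points.** Let $w(z)=1/(2\cosh(\pi z/2))$, a probability density with $|(\log w)'|\le\pi/2$. Fix $0<\lambda'<\lambda$ and put $s=2\lambda'/\pi$. The density $w_s=w(\cdot-s)$ satisfies $e^{-\lambda'}\le w_s/w\le e^{\lambda'}$.

Apply (4) to $w$ and $w_s$. Because $\lambda'<\lambda$, the resulting densities satisfy $cw\le w_1,w_2\le Cw$, with constants $c,C>0$ independent of $m$.

Now let $N=\lceil(m+1)/2\rceil$, and let $G_i$ be the $N$-point Gauss quadrature rule of $w_i$. It is a probability law with the same moments as $w_i$ up to degree $2N-1\ge m$. Define
$$\nu=\frac{e^\lambda G_1+G_2}{e^\lambda+1},\qquad\nu'=\frac{G_1+e^\lambda G_2}{e^\lambda+1}.$$
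Their likelihood ratio lies in $[e^{-\lambda},e^\lambda]$, and their first $m$ moments are those of $w$ and $w_s$, respectively. So (1) holds, with at most $2N\le m+2$ atoms.

**Step 4: Locating the atoms.** The orthonormal polynomials of $w$ are Meixner–Pollaczek polynomials. They satisfy $z\phi_j=(j+1)\phi_{j+1}+j\phi_{j-1}$ (Koekoek et al., 2010, §9.7, with parameters $1/2$ and $\pi/2$ and variable $z/2$). Hence every polynomial $P$ obeys
$$\|zP\|_{L^2(w)}\le2(\deg P+1)\|P\|_{L^2(w)}. \tag{8}$$
Let $z_0$ be a node of $G_i$, and let $P$ of degree $N-1$ vanish at the other nodes. Exactness of the rule gives $z_0=\int zP^2w_i\big/\int P^2w_i$. By Jensen's inequality and $j$ applications of (8),
$$|z_0|^{2j}\le\frac{\int z^{2j}P^2w_i}{\int P^2w_i}\le\frac Cc\,\big(2(N+j)\big)^{2j}.$$
Taking $j=\lceil\sqrt N\rceil$ yields $|z_0|\le(1+o(1))m$. After rescaling to $[0,1]$,
$$\sigma_{m,m+2}\ge\frac{2\lambda'/\pi}{(2+o(1))m}.$$
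Letting $\lambda'\uparrow\lambda$ gives the lower bound. ∎

### A.6 Proposition 4.7 Proof

The polynomials $1,u_1,\dots,u_{2k-1}$ span all polynomials of degree at most $2k-1$. So $T(x)$ determines the first $2k-1$ moments of $\sum_dq_d(x)\delta_{\mu(x,d)}$. By the interpolation argument in Step 1 of A.4, it determines this law. The ordering then identifies each $\mu(x,d)$. Thus $\mathbb E[Y\mid T,D=d]=\mu(X,d)$, and $h_T=h^*$. ∎

### A.7 Theorem 4.8 Proof

Constants $C$ depend only on $k,\eta,\gamma$. Let $\theta=(\beta,\mathbb E\xi,\dots,\mathbb E\xi^m)$ be the true parameter, so that $M_m(x)=\Psi_\theta(a(x),q(x))$.

**Step 1: Stability.** Let $|a|,|a'|\le1$, and let $q,q'$ be probability vectors with $\min_dq_d\ge\eta$. We claim that
$$|a-a'|\le C\,\|\Psi_\theta(a,q)-\Psi_\theta(a',q')\|. \tag{9}$$
Put $s=a-a'$. Let $j$ index the largest $\beta_d$ if $s\ge0$ and the smallest otherwise. The polynomial
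$$P(z)=\prod_d(z-a'-\beta_d)\prod_{d\ne j}(z-a-\beta_d)$$
has degree $m$ and coefficients bounded by $C$. Moreover,
$$\Big|\sum_dq_dP(a+\beta_d)-\sum_dq_d'P(a'+\beta_d)\Big|=q_j|s|\prod_{d\ne j}|s+\beta_j-\beta_d|\,|\beta_j-\beta_d|\ge\eta\gamma^{2k-2}|s|.$$
The unit triangular system (3) has bounded entries, and hence a bounded inverse. So the left side is at most $C\|\Psi_\theta(a,q)-\Psi_\theta(a',q')\|$, which proves (9).

**Step 2: Approximation.** Let $\theta^\circ$ be a grid point nearest to $\theta$. Let $(a',q')$ be the minimizer that defines $a_{\theta^\circ}(T(x))$. The map $\Psi$ is $C$-Lipschitz in all its arguments. Comparing with the net point nearest to $(a(x),q(x))$ gives
$$\|T(x)-\Psi_{\theta^\circ}(a',q')\|\le\|T(x)-M_m(x)\|+C/n.$$
Hence $\|\Psi_\theta(a',q')-M_m(x)\|\le2\|T(x)-M_m(x)\|+C/n$. By (9), the function $f_d^\circ=a_{\theta^\circ}+b_d^\circ\in\mathcal F$ satisfies
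$$\mathbb E\big(f_d^\circ(T(X))-\mu(X,d)\big)^2\le C(\Delta^2+n^{-2}). \tag{10}$$

**Step 3: Concentration.** Let $W_d=(\mathbf 1\{S=d\}-\bar\rho)/(\rho-\bar\rho)$. Then $|W_d|\le C_1$ and $\mathbb E[W_d\mid X,Y,D]=\mathbf 1\{D=d\}$. Abbreviate $f=f(T(X))$ and $\mu_d=\mu(X,d)$, and put
$$U_{d,f}=W_d\big[(Y-f)^2-(Y-\mu_d)^2\big],\qquad r_d(f)=\mathbb EU_{d,f}=\mathbb E\big[q_d(X)(f-\mu_d)^2\big].$$
Since $|Y|\le3$ and $|f|,|\mu_d|\le2$, we have $|U_{d,f}|\le40C_1$ and $\mathbb EU_{d,f}^2\le100C_1^2r_d(f)/\eta$. Also $C_1\ge1$ and $|\mathcal F|\le k(2n+1)^{3k-1}$.

By Bernstein's inequality and a union bound, with probability at least $1-\delta$ the sample means satisfy, for all $d$ and $f$,
$$|\bar U_{d,f}-r_d(f)|\le\tfrac12r_d(f)+\chi,\qquad\chi=CC_1^2\log(n/\delta)/n.$$
As $\hat f_d$ minimizes $\bar U_{d,f}$, we get $r_d(\hat f_d)\le3r_d(f_d^\circ)+4\chi$. Finally, Jensen's inequality gives $\|\hat h-h^*\|_2^2\le\eta^{-1}\sum_dp_d^*\,r_d(\hat f_d)$. Combining this with (10) proves the theorem. ∎
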